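# The cost of nonconvex subfunctions in convex finite-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function $f=\max_{i\le m}f_i$ on $\mathbb R^n$ whose smooth subfunctions need not be convex, when each evaluation of a single subfunction is counted. Suppose that the subfunctions are $1$-Lipschitz and $\sigma$-weakly convex and that a minimizer lies in the unit ball. For an accuracy $\varepsilon\le1/100$, set $N=\min\{\varepsilon^{-2},(\sigma+\varepsilon)^{1/3}\varepsilon^{-1}\}$. We prove that in dimension $n\ge CN^3\log(2mN)$ every randomized algorithm needs $\Omega(mN)$ evaluations, even if all derivatives are supplied. A proximal method matches this bound up to logarithms and an additive term. That term is $\varepsilon^{-2}$ with gradients, and $n$ times a power of $\varepsilon^{-1}\log(2m)$ with function values only. We also treat small dimensions. For subfunctions with derivatives of orders $1$ to $p\ge2$ bounded by $1$, $m\ge n$ and $\varepsilon\le(2n)^{-C_p}$, the optimal number of function values is of order $mn\log(1/\varepsilon)$. The hard instances have compact lower level sets and affinely independent active gradients.

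## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x),\tag{1}$$

where $f$ is convex and the subfunctions $f_i$ are smooth. Hare, Planiden and Sagastizábal [11] developed a derivative-free $\mathcal{VU}$-algorithm for (1) and studied its convergence, leaving rates for later work. Their oracle is a grey-box that reports all $m$ values $f_i(x)$ at a given point. In the motivating applications, each value comes from a separate simulation.

Two features of that setting interact. First, every approximate subgradient in [11] begins with a run of all $m$ simulations, which identifies the active ones. Second, convexity is required only of the maximum. It is natural to try to improve the method by skipping most simulations most of the time. We ask how much can be saved in this way, and how the answer depends on the nonconvexity of the subfunctions.

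For convex subfunctions the savings are large. The subgradient method uses $O(m\varepsilon^{-2})$ evaluations. Carmon, Jambulapati, Jin and Sidford [6] reduced the coefficient of $m$ to $\tilde O(\varepsilon^{-2/3})$ and proved that this exponent is optimal. Asi et al. [2] then obtained the optimal total $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$. Improvements under a bound on the Hessians are given in [7], and a sampled subgradient method in [9]. In small dimension, Clarkson's algorithm [8] solves a linear program exactly after an expected $O(n)$ scans of the full list of constraints.

Convex *sums* of nonconvex functions are well studied [1, 18]. For maxima of nonconvex functions, and for weakly convex functions in general, the complexity results known to us concern near-stationary points [14, 17]. Lower bounds for exact function values, such as [12], concern a single black-box. To our knowledge, the best bounds on the coefficient of $m$ for problem (1) were $\Omega(\varepsilon^{-2/3})$, inherited from [6], and $O(\varepsilon^{-2})$ from the subgradient method, unless the Hessians are bounded on both sides.

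We determine this coefficient in high dimension, up to logarithms. If the subfunctions are $1$-Lipschitz and $\sigma$-weakly convex and a minimizer lies in the unit ball, it is

$$N=N(\varepsilon,\sigma)=\min\Big\{\frac1{\varepsilon^{2}},\ \frac{(\sigma+\varepsilon)^{1/3}}{\varepsilon}\Big\}.\tag{2}$$

The lower bound, Theorem 3.4, holds for $n\ge CN^3\log(2mN)$. The upper bound, Theorem 4.5, holds in every dimension and has an additive term that depends on $m$ only through logarithms. Thus the exponent $2/3$ persists while $\sigma\le\varepsilon$, and it becomes $1$ for any fixed $\sigma>0$. Once $\sigma\ge\varepsilon^{-3}$, running every simulation at every step of the subgradient method is optimal up to a constant factor.

In fixed dimension the loss is complete even for very smooth subfunctions. Theorem 5.4 shows that $\Omega(mn\log(1/\varepsilon))$ evaluations are needed when $\varepsilon$ is below a fixed negative power of $2n$. For $m\ge n$, a cutting-plane method with simplex gradients attains this bound. In particular, the coefficient of $m$ cannot be independent of the accuracy, as it is in [8].

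Section 2 describes the oracles and recalls the results that we cite. Section 3 proves the lower bound in high dimension, and Section 4 presents the matching algorithm. Section 5 treats fixed dimension, and Section 6 lists what remains open.

### 1.1 Notation

We write $B(x,t)$ and $B_\infty(x,t)$ for the closed balls of the Euclidean norm $\|\cdot\|$ and the maximum norm. The optimal value of (1) is $f^*$, and $A(x)=\{i:f_i(x)=f(x)\}$. A function $h$ is *$\sigma$-weakly convex* if $h+\frac\sigma2\|\cdot\|^2$ is convex. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter. The notation $\tilde O$, $\tilde\Theta$ hides fixed powers of $\log(2m/\varepsilon)$. Throughout, $0<\varepsilon\le1/100$.

### 1.2 Assumptions

The first three assumptions are those of [11].

**Assumption 1.1.** Each $f_i$ has a locally Lipschitz Hessian, and $f$ is convex.

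**Assumption 1.2.** The lower level sets of $f$ are compact.

**Assumption 1.3.** At every $x$, the gradients $\nabla f_i(x)$, $i\in A(x)$, are affinely independent.

**Assumption 1.4.** Each $f_i$ is $1$-Lipschitz and $\sigma$-weakly convex, and $f$ has a minimizer $x^*\in B(0,1)$.

We denote by $\mathcal F_\sigma$ the class of families $(f_1,\dots,f_m)$ on $\mathbb R^n$ that satisfy all four. For Lipschitz constant $G$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(GR)$ and $\sigma$ by $\sigma R/G$. Our upper bounds do not use Assumptions 1.2 and 1.3.

## 2 Background and the oracle model

**Definition 2.1.** A *query* is a pair $(i,x)\in\{1,\dots,m\}\times\mathbb R^n$. The *value oracle* returns $f_i(x)$. The *first-order oracle* also returns $\nabla f_i(x)$. The *local oracle* returns the germ of $f_i$ at $x$, and hence all its derivatives.

For a class of families, let $Q_0$, $Q_1$ and $Q_\infty$ be the least number of queries to the respective oracle with which a randomized algorithm finds, for each member of the class and with probability at least $2/3$, a point $\hat x$ with $f(\hat x)\le f^*+\varepsilon$.

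Clearly $Q_\infty\le Q_1\le Q_0$. One grey-box call of [11] consists of $m$ value queries at a common point, and we call this a *sweep*. To prove a lower bound, it suffices to give a random family on which every deterministic algorithm succeeds with probability less than $2/3$.

If $i\in A(x)$, then $f_i$ touches the convex function $f$ from below at $x$, so $\nabla f_i(x)\in\partial f(x)$. The next lemma shows that Assumption 1.3 is generic.

**Lemma 2.2.** *Let $u_1,\dots,u_m\in\mathcal C^\infty(\mathbb R^n)$. For almost every $a\in\mathbb R^m$, the family $(u_i+a_i)$ satisfies Assumption 1.3.*

*Proof.* Fix an index set $I$ with $|I|\ge2$ and $i_0\in I$. By Sard's theorem, for almost every $a$ the vector $(a_{i_0}-a_i)_{i\in I\setminus\{i_0\}}$ is a regular value of the map $(u_i-u_{i_0})_{i\in I\setminus\{i_0\}}$. This gives affine independence wherever the active set is $I$. There are finitely many sets $I$. ∎

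We use two published results.

**Lemma 2.3** (Shamir [16]). *Let $\gamma$ be $G$-Lipschitz near $B(x,t)$, let $\xi$ be uniform on the unit sphere, and put $g=\frac n{2t}(\gamma(x+t\xi)-\gamma(x-t\xi))\xi$. Then $\mathbb E\|g\|^2\le CnG^2$, and $\mathbb Eg$ is the gradient at $x$ of the average of $\gamma$ over balls of radius $t$.*

*Consequently, let $\Gamma=\sum_i\pi_i\gamma_i$, where $\pi$ is a known probability vector and the $\gamma_i$ are convex and $G$-Lipschitz near a compact convex set $X$ of diameter $d$. Then $2k$ values of the $\gamma_i$ suffice to find $w\in X$ with $\mathbb E\,\Gamma(w)-\min_X\Gamma\le CGd\sqrt{n/k}$.*

**Theorem 2.4** ([2, Theorem 4]). *Let $h_1,\dots,h_m$, $m\ge2$, be convex and $G$-Lipschitz on a closed convex set $X\subseteq B(x_0,D)$, and let $\kappa>2\log m$. There is an algorithm that minimizes $\max_ih_i$ over $X$ to accuracy $GD/\kappa$ with probability at least $1/2$. Its expected number of value and subgradient evaluations is $O\big([m(\kappa\log m)^{2/3}+\kappa^2]\log^2\kappa\big)$.*

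## 3 A lower bound in high dimension

The lower bound of [6] hides the links of one chain in randomly chosen subfunctions, using a random rotation. We use the same two sources of randomness, but place $T$ chains on successive levels, as in the classical function of Nemirovski and Yudin [15]. The new ingredient is a nonconvex function $g$ that is shared by all subfunctions. It stays below the objective, and it covers each level until the preceding chain has been traversed.

### 3.1 Defining the hard family

Fix integers $T,K\ge1$ and put $D=3(KT)^{3/2}$. A *link* is a pair $\nu=(j,k)$ with $1\le j\le T$ and $1\le k\le K+1$. We number the links lexicographically from $1$ to $E=T(K+1)$. Choose independently:

- a uniformly random orthonormal system $v_1,\dots,v_E$ in $\mathbb R^n$;
- labels $\pi(\nu)$, each uniform in $\{1,\dots,m\}$;
- constants $a_1,\dots,a_m$, each uniform in $[0,1/100]$.

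With $y_\nu=v_\nu^\top x$, define the affine functions

$$\begin{aligned}
\ell_{j,1}&=-j+1-y_{j,1}/K,\\
\ell_{j,k}&=-j+y_{j,k-1}-y_{j,k}\qquad(2\le k\le K),\\
\ell_{j,K+1}&=-j+y_{j,K}-y_{j,K+1}/\sqrt K .
\end{aligned}$$

Put $z_j=y_{j,K+1}/K^{3/2}$. Averaging with weights proportional to $K,1,\dots,1$ gives

$$\max_k\ell_{j,k}\ge-j+\tfrac12(1-z_j).\tag{3}$$

Let $\varphi$ be the convex $\mathcal C^1$ function that equals $0$ on $(-\infty,\frac18]$, equals $2(z-\frac18)^2$ on $[\frac18,\frac14]$, and is affine on $[\frac14,\infty)$. Then $\varphi(z)\ge\frac z2-\frac18$, and $\varphi'$ is $4$-Lipschitz with values in $[0,\frac12]$. Define

$$g_j=-j+\tfrac14-\varphi(z_j),\qquad g=\max_{j<T}g_j,\qquad w(x)=2\|x\|-3D,$$

$$H_i=\max\{w,\ -T+\tfrac14,\ \ell_\nu:\pi(\nu)=i\},\qquad P_i=\max\{g,H_i\},\qquad H=\max_iH_i,$$

where $g=-\infty$ if $T=1$. By (3),

$$g\le H-\tfrac18 .\tag{4}$$

Finally, let $\omega$ be a smooth probability density supported in $B(0,1/200)$, and set $F_i=P_i*\omega+a_i$ and $F=\max_iF_i$.

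**Lemma 3.1.** *Each $F_i$ is $\mathcal C^\infty$, $2$-Lipschitz and $4K^{-3}$-weakly convex, and it is convex if $T=1$. Almost surely, the family satisfies Assumptions 1.1–1.3. Moreover $|F-H|\le1/50$, $\min H=-T+\frac14$, and the minimizers of $F$ lie in $B(0,2D)$.*

*Proof.* The Lipschitz and weak convexity bounds hold for every term of $P_i$, and they are preserved by maxima and by convolution. Hence $|F_i-P_i|\le1/50$. Since $\max_iP_i=H$ by (4), we get $|F-H|\le1/50$.

Suppose that $F_i(x)=F(x)$. Then $P_i(x)\ge H(x)-1/25$. On $B(x,1/200)$ we therefore have $P_i\ge H-3/50>g$, so $P_i=H_i$ there. It follows that $F=\max_i(H_i*\omega+a_i)$, which is convex. It is coercive because $H\ge w$, and Lemma 2.2 gives Assumption 1.3.

Let $x^\circ$ be the point in the span of the $v_\nu$ with $y_{j,k}=(K+k-1)T$ for $k\le K$ and $y_{j,K+1}=2K^{3/2}T$. Then $\|x^\circ\|^2\le8(KT)^3\le D^2$. At $x^\circ$, both $w$ and all the $\ell_\nu$ are at most $-T$, so $\min H=H(x^\circ)=-T+\frac14$. For $\|x\|\ge2D$ we have $H(x)\ge D$, which locates the minimizers. ∎

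### 3.2 Progress along the links

For a link $\nu=(j,k)$, define the truncation

$$P_i^\nu=\max\{w,\ -j+\tfrac14,\ g_{j'}:j'<j,\ \ \ell_{\nu'}:\nu'\le\nu,\ \pi(\nu')=i\}.$$

It involves only $v_1,\dots,v_\nu$, and it involves $v_\nu$ only if $\pi(\nu)=i$.

**Lemma 3.2.** *We have $P_i(x)=P_i^\nu(x)$ if $|y_{\nu'}|\le1/8$ for all $\nu'\ge\nu$, and also if $\|x\|\ge6D$.*

*Proof.* In the first case, $g_{j'}=-j'+\frac14$ for $j\le j'<T$. The maximum of these terms and $-T+\frac14$ is $-j+\frac14$. Now let $\nu'=(j',k')>\nu$. If $k'\ge2$, both coordinates in $\ell_{\nu'}$ are small, so $\ell_{\nu'}\le-j+\frac14$. If $k'=1$, then $j'>j$ and $\ell_{\nu'}\le-j+\frac18$. Thus these terms can be dropped.

In the second case, every term other than $w$ is at most $\frac32\|x\|\le w(x)$. ∎

**Lemma 3.3.** *Let $n\ge C(KT)^3\log(2mKT)$. A deterministic algorithm that makes $Q\le mKT/64$ queries to the local oracle outputs a point with $F(\hat x)\le\min F+T/8$ with probability at most $1/4$.*

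*Proof.* Put $J=\lceil T/2\rceil$ and $E'=J(K+1)\ge KT/2$. We consider an ideal run that has a *state* $\nu$, initially $1$. In state $\nu$, the query $(i,x)$ is answered by the germ of $P_i^\nu*\omega+a_i$. The state then advances by one if $i=\pi(\nu)$. The run is stopped if it leaves state $E'$.

Fix all random data except $\pi(\nu)$. The indices queried in state $\nu$, up to the first occurrence of $\pi(\nu)$, follow a fixed sequence. So state $\nu$ is entered and then left within $m/16$ queries with probability at most $1/16$. To leave state $E'$ within $Q\le mE'/32$ queries, this must happen for at least half of the states. By Markov's inequality, that has probability at most $1/8$.

Treat the output as query point number $Q+1$, and fix a time $t$ and a link $\nu$. Define $\tilde x_t$ to be the $t$-th query point if the state at that time is at most $\nu$ and the point lies in $B(0,7D)$. Otherwise put $\tilde x_t=0$. This vector is determined by $\pi$, $a$ and $v_1,\dots,v_{\nu-1}$. Given these, $v_\nu$ is uniform on the unit sphere of a subspace of dimension at least $n-E$. Concentration on the sphere gives

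$$\mathbb P\big(|v_\nu^\top\tilde x_t|>\tfrac1{16}\big)\le2\exp\big(-c(n-E)/D^2\big).$$

By the assumption on $n$, the union of these $(Q+1)E$ events has probability at most $1/8$.

Suppose that neither exceptional event occurs. Lemma 3.2 applies on the ball of radius $1/16$ about each query point, so the ideal run coincides with the true one. The final state is at most $E'$. Hence either $\|\hat x\|>7D$ and $H(\hat x)\ge11D$, or $z_J\le1/16$ at $\hat x$. In both cases, using (3) in the second,

$$H(\hat x)-\min H\ge T-J+\tfrac7{32}\ge\tfrac{3T}{16}.$$

Since $|F-H|\le1/50$, we obtain $F(\hat x)>\min F+T/8$. ∎

**Theorem 3.4.** *Let $m\ge1$, $\sigma\ge0$ and $n\ge CN^3\log(2mN)$, with $N$ as in (2). On the class $\mathcal F_\sigma$,*
$$Q_\infty\ge c\,mN .$$
*The bound holds already for $\mathcal C^\infty$ subfunctions.*

*Proof.* Put $b=1/(100\varepsilon)\ge1$ and choose

$$T=\max\Big\{1,\Big\lfloor\min\big\{b^2,\sqrt{\sigma/(3400\varepsilon)}\big\}\Big\rfloor\Big\},\qquad K=\big\lfloor(b^2/T)^{1/3}\big\rfloor\ge1 .$$

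Then $b/\sqrt8\le T^{1/2}K^{3/2}\le b$ and $cN\le KT\le N$.

The functions $f_i(x)=F_i(2Dx)/(4D)$ are $1$-Lipschitz, and their maximum has its minimizers in $B(0,1)$. They are convex if $T=1$. If $T\ge2$, their weak convexity constant is at most

$$4D/K^3=12(T/K)^{3/2}\le3400\,\varepsilon T^2\le\sigma .$$

So the family lies in $\mathcal F_\sigma$ almost surely. The gap $T/8$ becomes $T/(32D)\ge1/(96b)>\varepsilon$, and Lemma 3.3 completes the proof. ∎

## 4 Inexact proximal points and a matching algorithm

Put $r=2(\sigma+\varepsilon)$. For $y\in\mathbb R^n$, let

$$e(y)=\min_x\Big\{f(x)+\frac r2\|x-y\|^2\Big\},$$

and let $p(y)$ be the proximal point at which this minimum is attained. The envelope $e$ is convex, with minimum $e(x^*)=f^*$. Its gradient $\nabla e(y)=r(y-p(y))$ is $r$-Lipschitz and has norm at most $1$.

Computing $p(y)$ is the $\mathcal V$-step of [11]. It is a finite-max problem with *convex* subfunctions $f_i+\frac r2\|\cdot-y\|^2$. An accelerated method on $e$ takes $T\approx\sqrt{r/\varepsilon}$ steps. With the subroutines below, computing every gradient to accuracy $\varepsilon$ would cost about $T\varepsilon^{-2/3}$ sweeps, which exceeds $N$ by the factor $T^{1/3}$. We remove this factor by allowing errors of size $\varepsilon\sqrt T$ and making them nearly unbiased. The debiasing device is that of Blanchet and Glynn [3], which was applied to proximal points in [2].

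### 4.1 The convex subproblem

For the value oracle and the first-order oracle, respectively, define

$$W(\kappa)=m\kappa^{2/3}\log(2m)+n(\kappa\log 2m)^C,\qquad W(\kappa)=(m\kappa^{2/3}+\kappa^2)\log^C(2m\kappa).$$

**Lemma 4.1.** *Let $X$ be closed and convex, with $x_0\in X\subseteq B(x_0,D)$. Let $h_1,\dots,h_m$ be convex and differentiable on $\mathbb R^n$ and $G$-Lipschitz on $X+B(0,D)$. For $\kappa\ge2$ and $0<\beta<1/2$, one can minimize $h=\max_ih_i$ over $X$ to accuracy $GD/\kappa$, with probability at least $1-\beta$, using $CW(\kappa)\log(1/\beta)$ queries.*

*Proof.* It suffices to reach success probability $1/4$ with $CW(\kappa)$ queries, since we can repeat the method and compare the outputs by sweeps. For the first-order oracle, apply Theorem 2.4, increasing $\kappa$ by a logarithmic factor and duplicating a subfunction if necessary. Stop the run at four times its expected cost.

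For the value oracle we combine the acceleration scheme of [7] with the exponentiated softmax of [6]. Scale so that $G=D=1$. We work in phases $\Delta=1,\frac12,\frac14,\dots$, until $\Delta\le1/\kappa$. A phase starts from $x\in X$ with $h(x)-\min_Xh\le\Delta$, initially $x=x_0$, and halves this bound. Put

$$\tau=\frac{\Delta}{8\log 2m},\qquad\theta=\frac{\Delta^{2/3}}{8\log2m},\qquad\rho=\sqrt\theta,\qquad S=\tau\log\sum_ie^{h_i/\tau}.$$

Then $h\le S\le h+\Delta/8$, $\theta\rho\le\tau$ and $\Delta\rho^2\le\tau$. Let $\bar x$ minimize $S$ on $X$, and write $\delta(x)=S(x)-S(\bar x)$. Initially $\delta(x)\le9\Delta/8$, and it suffices to reach $\delta(x)\le\Delta/4$.

*The iteration.* Start the phase with $v=x_0$. Given $(x,v)$, put $u(w)=(1-\theta)x+\theta w$ and let $w^*$ minimize

$$\Phi(w)=S(u(w))+\tfrac\Delta2\|w-v\|^2\quad\text{over }X\cap B(v,\rho).$$

Replace $x$ by whichever of $x$ and $u(w^*)$ has the smaller value of $S$, and replace $v$ by $w^*$.

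By Lagrange duality, $w^*$ minimizes $S(u(w))+\frac{\lambda\Delta}2\|w-v\|^2$ over $X$ for some $\lambda\ge1$, and either $\lambda=1$ or $\|w^*-v\|=\rho$. Strong convexity and the inequality $S(u(\bar x))\le S(x)-\theta\delta(x)$ give

$$\frac{S(u(w^*))-S(x)}\lambda\le-\frac{\theta\delta(x)}\lambda+\frac\Delta2\big(\|v-\bar x\|^2-\|w^*-\bar x\|^2-\|w^*-v\|^2\big).$$

The change in $S(x)$ is at most the left side, because $\min\{0,t\}\le t/\lambda$ for all $t$. So, while $\delta(x)>\Delta/4$, the potential $\delta(x)+\frac\Delta2\|v-\bar x\|^2$ decreases by at least $\min\{\theta\delta(x),\Delta\rho^2/2\}\ge\theta\Delta/4$.

If $w^*$ is replaced by a feasible point within distance $\theta\Delta/24$ of it, the decrease is still at least $\theta\Delta/8$. The potential starts below $2\Delta$, so $\lceil16/\theta\rceil$ iterations complete the phase. Over all phases there are $O(\kappa^{2/3}\log2m)$ iterations.

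*Approximating $w^*$.* One sweep at $u(v)$ gives the probability vector $\pi_i\propto\exp(h_i(u(v))/\tau)$. We have

$$\Gamma(w):=e^{(\Phi(w)-\Phi(v))/\tau}=\sum_i\pi_i\gamma_i(w),\qquad\gamma_i(w)=\exp\frac{h_i(u(w))-h_i(u(v))+\frac\Delta2\|w-v\|^2}{\tau}.$$

Each $\gamma_i$ is convex and $C/\rho$-Lipschitz on $B(v,2\rho)$, and a value of $\gamma_i$ costs one query. On the feasible set $\Gamma\ge e^{-1}$, so the strong convexity of $\Phi$ gives

$$\Gamma(w)-\Gamma(w^*)\ge\frac{\Delta}{2e\tau}\|w-w^*\|^2\ge\|w-w^*\|^2 .$$

By Lemma 2.3, $2k$ queries yield $\mathbb E\|w-w^*\|^2\le C\sqrt{n/k}$. Take $k=\lceil Cn(\kappa\log2m)^C\rceil$. By Markov's inequality, all iterations then meet their tolerance with probability at least $1/2$. Apart from these queries, each iteration uses $O(1)$ sweeps. ∎

### 4.2 Approximating the gradient of the envelope

**Subroutine 4.2** (Proximal point at level $l$).

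Step 0: Input $y$ and $l\ge1$. Set $p_0=y$ and $h_i=f_i+\frac r2\|\cdot-y\|^2$.

Step 1: For $s=1,\dots,l$, obtain $p_s$ from Lemma 4.1 with
$$x_0=p_{s-1},\quad D=2^{1-s}/r,\quad X=B(y,1/r)\cap B(x_0,D),\quad G=3,\quad\kappa=12\cdot2^s,\quad\beta=4^{-l-1}/l .$$

Step 2: Output $p_l$ and $g_l=r(y-p_l)$.

**End subroutine.**

**Lemma 4.3.** *Subroutine 4.2 uses at most $Cl^2W(12\cdot2^l)$ queries. With probability at least $1-4^{-l-1}$, it satisfies $f(p_l)\le e(y)+4^{-l}/(2r)$. Moreover, $\mathbb E\|g_l-\nabla e(y)\|^2\le2\cdot4^{-l}$.*

*Proof.* The $h_i$ are convex, and they are $3$-Lipschitz on $B(y,2/r)$. If $p(y)\in X$ and stage $s$ succeeds, then $h(p_s)\le e(y)+4^{-s}/(2r)$. Since $h$ is $r$-strongly convex, $\|p_s-p(y)\|\le2^{-s}/r$. So $p(y)$ lies in the next set $X$, and the first claim follows by induction. On success $\|g_l-\nabla e(y)\|\le2^{-l}$, and in all cases this distance is at most $2$. ∎

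**Subroutine 4.4** (Debiased gradient).

Step 0: Input $y$ and levels $l_0,l_1\ge1$.

Step 1: Compute $\hat g=g_{l_0}$ by Subroutine 4.2.

Step 2: For each $l$ with $l_0<l\le l_1$, independently and with probability $4^{l_0-l}$, compute fresh copies of $g_l$ and $g_{l-1}$ and add $4^{l-l_0}(g_l-g_{l-1})$ to $\hat g$.

**End subroutine.**

The expectations telescope to $\mathbb Eg_{\max\{l_0,l_1\}}$. By Lemma 4.3, $\mathbb E\|g_l-g_{l-1}\|^2\le20\cdot4^{-l}$, so each term in Step 2 has variance at most $20\cdot4^{-l_0}$. Therefore $\xi=\hat g-\nabla e(y)$ satisfies

$$\|\mathbb E\xi\|\le\sqrt2\cdot2^{-l_1},\qquad\mathbb E\|\xi\|^2\le24\,l_14^{-l_0}.\tag{5}$$

### 4.3 The algorithm

The outer loop is the accelerated stochastic gradient method of Lan [13]. It is used when $\sigma\le\varepsilon^{-3}$.

Step 0: *Initialization.* Set $T=\lceil20\sqrt{r/\varepsilon}\rceil$ and $x_0=v_0=0$. Let $l_1$ be the least integer with $2^{l_1}\ge150/\varepsilon$. Let $l_0$ be the least positive integer with $4^{l_0}\ge600\,l_1T/(\varepsilon r)$.

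Step 1: *Accelerated steps.* For $k=1,\dots,T$, put $\theta_k=2/(k+1)$ and $y_k=(1-\theta_k)x_{k-1}+\theta_kv_{k-1}$. Compute $\hat g_k$ at $y_k$ by Subroutine 4.4, and set
$$v_k=\operatorname{Proj}_{B(0,1)}\Big(v_{k-1}-\frac k{4r}\hat g_k\Big),\qquad x_k=(1-\theta_k)x_{k-1}+\theta_kv_k .$$

Step 2: *Final proximal step.* Output the point $p_{l_1}$ given by Subroutine 4.2 at $y=x_T$.

**End algorithm.**

### 4.4 Convergence

**Theorem 4.5.** *For all $n,m\ge1$ and $\sigma\ge0$, on the class $\mathcal F_\sigma$,*
$$Q_1=\tilde O(mN+\varepsilon^{-2}),\qquad Q_0\le\tilde O(mN)+n\big(\varepsilon^{-1}\log2m\big)^C .$$

*Proof.* **Case $\sigma\le\varepsilon^{-3}$.** Write $\delta_k=e(x_k)-f^*$, $d_k=v_k-v_{k-1}$, $R_k=\|v_k-x^*\|^2$ and $\xi_k=\hat g_k-\nabla e(y_k)$. Smoothness and convexity of $e$ give

$$\delta_k\le(1-\theta_k)\delta_{k-1}+\theta_k\nabla e(y_k)^\top(v_k-x^*)+\tfrac r2\theta_k^2\|d_k\|^2 .$$

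The projection gives $\hat g_k^\top(v_k-x^*)\le\frac{2r}k(R_{k-1}-R_k-\|d_k\|^2)$. Also, $r\theta_k/2\le r/k$ and $-\xi_k^\top d_k\le\frac rk\|d_k\|^2+\frac k{4r}\|\xi_k\|^2$. Combining these inequalities and multiplying by $k(k+1)$ yields

$$k(k+1)\delta_k\le(k-1)k\,\delta_{k-1}+4r(R_{k-1}-R_k)+\frac{k^2}{2r}\|\xi_k\|^2-2k\,\xi_k^\top(v_{k-1}-x^*).$$

We sum over $k$ and apply (5), conditionally on the past, to obtain

$$\mathbb E\delta_T\le\frac{4r}{T^2}+\frac{12\,Tl_14^{-l_0}}{r}+2\sqrt2\cdot2^{-l_1}\le\frac\varepsilon{20}.$$

Thus $\delta_T\le\varepsilon/2$ with probability at least $9/10$. By Lemma 4.3, Step 2 then returns a point with value at most $f^*+\varepsilon$, except with probability $4^{-l_1-1}$.

Since $T$ is of order $\sqrt{r/\varepsilon}$ and $T\le C\varepsilon^{-2}$, we have $4^{l_0}\le Cl_1/(\varepsilon^2T)$. All levels are $O(\log(1/\varepsilon))$. With the first-order oracle, level $l$ costs $\tilde O(m4^{l/3}+4^l)$. So Subroutine 4.4 has expected cost $\tilde O(m4^{l_0/3}+4^{l_0})$, and Step 1 has expected cost

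$$\tilde O\big(m(T/\varepsilon)^{2/3}+\varepsilon^{-2}\big)=\tilde O(mN+\varepsilon^{-2}).$$

Step 2 costs $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$. With the value oracle, the terms proportional to $m$ obey the same bounds, and the remaining terms total at most $n(\varepsilon^{-1}\log2m)^C$. Stopping the run at ten times its expected cost leaves a success probability above $2/3$.

**Case $\sigma>\varepsilon^{-3}$.** Here $N=\varepsilon^{-2}$. With the first-order oracle, use the projected subgradient method on $B(0,1)$, with one sweep per step.

With the value oracle, make a sweep at the iterate $x$ and choose $i\in A(x)$. Put $s=\varepsilon/(40\sigma)$ and $t=\varepsilon s/40$. Let $g$ be the mean of $n$ independent estimates from Lemma 2.3 for $f_i$ with radius $t$, so that $\mathbb E\|g\|^2\le C$. The ball average of $f_i$ is $\sigma$-weakly convex and within $t$ of $f_i$. Hence, at $x_s=x+s(x^*-x)$,

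$$f(x)+s(f^*-f(x))\ge f(x_s)\ge f_i(x_s)\ge f(x)-2t+s\,\mathbb Eg^\top(x^*-x)-2\sigma s^2 .$$

Dividing by $s$ gives $f(x)-f^*\le\mathbb Eg^\top(x-x^*)+\varepsilon/10$. The usual analysis of the projected stochastic subgradient method now gives expected error at most $\varepsilon/3$ after $O(\varepsilon^{-2})$ steps. Each step costs $m+2n$ queries, and Markov's inequality completes the proof. ∎

**Corollary 4.6.** *The following hold on $\mathcal F_\sigma$.*

(i) *If $n\ge C\varepsilon^{-6}\log(2m/\varepsilon)$, then $Q_1=\tilde\Theta(mN+\varepsilon^{-2})$.*

(ii) *If $n\ge CN^3\log(2mN)$ and $m\ge n\varepsilon^{-C}$, then $Q_0=\tilde\Theta(mN)$.*

*Proof.* Only the lower bound $c\varepsilon^{-2}$ in (i) remains to be shown. Apply Theorem 3.4 with one subfunction $f_1$ and weak convexity constant $\varepsilon^{-3}$. This subfunction is the objective, so it is convex. The family $f_i=f_1-(i-1)$ then belongs to $\mathcal F_\sigma$ for every $\sigma\ge0$. ∎

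## 5 Complexity in fixed dimension

We now allow any dimension and bound the derivatives of the subfunctions up to any fixed order. The objective will be a smoothed polyhedral function that encodes $nL$ random bits. We distribute it among the subfunctions along a fine random partition, so that reading a constant number of bits takes about $m$ queries.

For an integer $L\ge40$ and a large absolute constant $C_0$, set

$$P=nL,\quad q=\lfloor P/40\rfloor,\quad\tau=\frac{16^{-L}}8,\quad\delta=\frac\tau{2P^2},\quad\eta=\frac\delta{(C_0P)^8},\quad\rho=18n\eta .$$

In this section, distances between points are measured in the maximum norm.

### 5.1 Defining the objective

The encoding goes back to [15], and the reduction to guessing bits follows Braun, Guzmán and Pokutta [4].

For a string $u$ of signs, put $\chi(u)=\sum_ku_k4^{-k}$. For a coordinate $j$, a string $u$ of length $k-1$ and a sign $\epsilon$, define

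$$\ell_{j,u\epsilon}(x)=4^{-k}\big(\tfrac124^{-k}-\epsilon\,(x_j-\chi(u))\big)+b_{jk}.$$

The $P$ numbers $b_{jk}$ are independent and uniform on $\{\tau/P^2,2\tau/P^2,\dots,\tau\}$. Choose independent uniform strings $s_1,\dots,s_n\in\{\pm1\}^L$. The *terms* are the $P$ functions $\ell_{j,u}$ for which $u$ is a nonempty prefix of $s_j$. Let $H$ be the maximum of the terms and of $w(x)=\max\{0,\|x\|_\infty-1\}$.

The function $H$ is convex and $1$-Lipschitz for the maximum norm. Every term is at most $(\|x\|_\infty+1)/4$. Hence $0\le H-w\le1$, and $H=w$ outside $[-2,2]^n$.

At $x^\circ=(\chi(s_j))_j$, a term of length $k$ is at most $-16^{-k}/6+\tau<0$, so $H(x^\circ)=0$. Conversely, if $H(x)<16^{-L}/2$, then each bit of $s_j$ is the sign of $x_j-\chi(u)$, where $u$ consists of the preceding bits. Such a point $x$ therefore determines all the strings.

A *top query* at $x$ returns the term that is largest at $x$, together with its indices. Ties are broken by a fixed order of the pairs $(j,k)$.

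**Lemma 5.1.** *Consider an algorithm that makes at most $q$ top queries.*

(i) *It outputs all the strings correctly with probability at most $1/9$.*

(ii) *With probability at least $39/40$, after each query $x_t$, the function $H$ agrees on $B_\infty(x_t,\delta)$ with the maximum of $w$ and the terms returned so far.*

*Proof.* We may assume that the algorithm is deterministic.

(i) Give it all the $b_{jk}$. Let $u$ have length $k-1$ and put $d=|x_j-\chi(u)|$. One of the two functions $\ell_{j,u\epsilon}$ is at least $4^{-k}(\frac124^{-k}+d)$ at $x$. For any longer extension $u'$ of $u$,

$$\ell_{j,u'}(x)\le4^{-k-1}\big(\tfrac184^{-k}+d+\tfrac434^{-k}\big)+\tau<4^{-k}\big(\tfrac124^{-k}+d\big).\tag{6}$$

We answer top queries by revealing bits. Among the functions $\ell_{j,u}$ that are consistent with the revealed prefixes, take the largest at $x$, with the same rule for ties. If $u$ is already revealed, this function is the answer. Otherwise, by (6), $u$ extends the revealed prefix of $s_j$ by one sign, and we reveal that bit. With probability $1/2$ the bit agrees and we have the answer. If it does not, we repeat.

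A query thus reveals at most two bits in expectation. The probability that $P/2$ or more bits are revealed is at most $4q/P\le1/10$. Otherwise, the remaining bits are guessed with probability at most $2^{-P/2}\le2^{-20}$.

(ii) Fix a pair $(j,k)$ and all random data except $b_{jk}$. Until this term is returned, the run coincides with the run in which the term is deleted. The latter does not depend on $b_{jk}$. At its $t$-th query, the deleted term lies within $\delta$ below the largest remaining term for at most one value of $b_{jk}$.

A union bound over the $qP$ choices of $(j,k)$ and $t$ shows that, except with probability $q/P\le1/40$, every term not yet returned is more than $\delta$ below the top term at every $x_t$. Terms vary by at most $\delta/4$ from their value at $x_t$ on $B_\infty(x_t,\delta)$, and the claim follows. ∎

### 5.2 Defining the subfunctions

We use a random partition of the kind introduced by Calinescu, Karloff and Rabani [5]. Give each point of $Z=\eta\mathbb Z^n\cap[-6,6]^n$ a uniform *priority* in $[0,1]$ and a uniform *label* in $\{1,\dots,m\}$, all independently. Assign $x\in[-5,5]^n$ to the point of $Z\cap B_\infty(x,\rho)$ with the highest priority. The points assigned to $z$ form its *cell*. Let $\Omega_i$ be the union of the cells with label $i$.

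For $x\in[-4,4]^n$, let $\nu(x)$ be the number of cells that meet $B_\infty(x,4\eta)$. Such a cell belongs to a point of $Z\cap B_\infty(x,\rho+4\eta)$ whose priority is at least that of every point of $Z\cap B_\infty(x,\rho-4\eta)$. The ratio of the sizes of these two sets is at most $\big(\frac{36n+9}{36n-9}\big)^n<2$. If $\nu(x)>k$, the $k$ highest priorities in the larger set all lie outside the smaller one. Therefore

$$\mathbb P(\nu(x)>k)\le2^{-k},\qquad\mathbb E\nu(x)\le2 .\tag{7}$$

Let $\omega$ be the product of $n$ copies of a fixed smooth density that is positive exactly on $(-1,1)$, rescaled to be supported in $B_\infty(0,\eta)$. Let $\zeta_i$ be the convolution of $\omega$ with the indicator of the points within distance $\eta$ of $\Omega_i$. Then $0\le\zeta_i\le1$, and $\zeta_i=1$ on $\Omega_i$. Define

$$h=H*\omega,\qquad g=w*\omega,\qquad\psi(x)=\frac\eta{2n}\sqrt{1+\|x\|^2},$$
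$$F_i=g+\zeta_i(h-g)+\psi+a_i,\qquad F=\max_iF_i .$$

**Lemma 5.2.** *There are deterministic constants $a_i\in[0,\eta]$ such that the following hold for every outcome.*

(i) *The family $(F_i)$ satisfies Assumptions 1.1–1.3.*

(ii) *We have $\|D^kF_i\|\le C_k(\sqrt n/\eta)^k$ for all $k\ge1$.*

(iii) *Every $x$ with $F(x)\le\min F+\eta$ lies in $[-2,2]^n$ and determines all the strings.*

*Proof.* Write $F_i=h+\psi-d_i+a_i$, where $d_i=(1-\zeta_i)(h-g)$. The $d_i$ are nonnegative and supported in $(-3,3)^n$, and $\min_id_i=0$. Hence

$$h+\psi\le F\le h+\psi+\eta,\tag{8}$$

and $d_i(x)\le a_i$ whenever $i$ is active at $x$.

Each factor of $d_i$ is the convolution of $\omega$ with a nonnegative function. If such a factor vanishes at $x$, that function vanishes almost everywhere on $B_\infty(x,\eta)$, and so all derivatives of the factor vanish at $x$. In particular, $\nabla^2d_i=0$ wherever $d_i=0$.

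Since $\nabla^2\psi$ is positive definite, compactness gives $t\in(0,\eta]$ such that $\nabla^2\psi-\nabla^2d_i$ is positive definite wherever $d_i\le t$. Only finitely many families occur, because the cells depend only on the order of the priorities. So one $t$ serves for all of them. By Lemma 2.2, one vector $a\in[0,t]^m$ gives Assumption 1.3 for all of them.

With this choice, every subfunction that is active at $x$ is convex near $x$. Near $x$, the function $F$ is the maximum of these subfunctions. So $F$ is locally convex, and hence convex. It is coercive by (8). This proves (i).

For a Euclidean unit vector $u$, the $k$-th derivative of $\omega$ along $u$ has $L^1$-norm at most $C_k(\|u\|_1/\eta)^k\le C_k(\sqrt n/\eta)^k$. We apply this to the bounded functions that define $\zeta_i$ and $h-g$, and to the bounded gradient of $w$. The derivatives of $\psi$ are bounded by $C_k$. The product rule gives (ii).

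By (8), $\min F\le F(x^\circ)\le3\eta$ and $F\ge H-\eta$. So the points in (iii) satisfy $H(x)\le5\eta<16^{-L}/2$. ∎

A query $(i,x)$ with $x\in[-3,3]^n$ *tests* $z\in Z$ if the cell of $z$ meets $B_\infty(x,3\eta)$. It *catches* $z$ if, in addition, $z$ has label $i$. A query that catches some point is a *hit*. We record three facts.

- A query that is not a hit is answered by the germ of the known function $g+\psi+a_i$.
- Whether $(i,x)$ is a hit, and the germ of $\zeta_i$ at $x$, depend only on the priorities and labels in $B_\infty(x,2\rho)$.
- By (7), a fixed query is a hit with probability at most $2/m$.

After one hit, an algorithm can explore the cell and learn about its neighbours. The next lemma shows that this does not take it far.

**Lemma 5.3.** *Fix the strings and the $b_{jk}$. Let a deterministic algorithm make $Q\le c_1mq$ queries to the local oracle, where $c_1$ is a small absolute constant. With probability at least $29/32$, the points of all its hits are covered by fewer than $q$ cubes of radius $\delta/4$.*

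*Proof.* *Few points are caught.* Put $\Lambda=\lceil\log_2(32|Z|)\rceil$. Apply (7) at the grid points in $[-4,4]^n$. With probability at least $31/32$, no possible query tests more than $\Lambda$ points. Fix such priorities.

Fix $z$ and all labels except that of $z$. Let $k$ be the number of distinct indices with which $z$ is tested in the run where it is never caught. Then $z$ is caught with probability $k/m$, and its expected number of tests is at least $\sum_{j<k}(1-j/m)\ge k/2$. Summing over $z$, the expected number of caught points is at most $2\Lambda Q/m$. If $c_1\le1/64$, then with probability at least $31/32$ at most $V=\Lambda q$ points are caught.

We have $\Lambda\le Cn\log(1/\eta)$, so $V\le CP^3\log C_0$. We fix $C_0$ so large that $20\rho(V^2+1)\le\delta/4$.

*A gap in the distances.* Suppose that at most $V$ points are caught. Every hit lies within $2\rho$ of a caught point. So the distance between any two hits is within $4\rho$ of one of at most $V^2$ numbers. Consequently, for some $R\in\{20\rho k:1\le k\le V^2+1\}$, no two hits are at a distance in $(R,R+4\rho]$.

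Go through the hits in order, and *mark* a hit if it is farther than $R$ from all earlier marked hits. If fewer than $q$ hits are marked, the cubes of radius $R\le\delta/4$ about them give the required cover.

*Few hits are marked.* Fix a value of $R$ and times $t_1<\dots<t_q$, and define an auxiliary run as follows.

- At time $t_k$, the run aborts unless the query is a hit at distance more than $R+4\rho$ from the points queried at $t_1,\dots,t_{k-1}$. If it does not abort, the query is answered correctly.
- At any other time, the query is answered correctly if it lies within $R$ of a point queried at an earlier $t_k$.
- All remaining queries are answered as non-hits, without inspecting the partition.

Before time $t_k$, this run has inspected priorities and labels only within $R+2\rho$ of the points queried at $t_1,\dots,t_{k-1}$. These are disjoint from the ones that decide whether an admissible query at time $t_k$ is a hit. So the run survives time $t_q$ with probability at most $(2/m)^q$.

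If the true run has a gap at $R$ and its first $q$ marked times are $t_1,\dots,t_q$, then it coincides with this auxiliary run up to time $t_q$. The probability that this happens for some $R$ and some times is at most

$$(V^2+1)\binom Qq\Big(\frac2m\Big)^q\le Cq^6(2ec_1)^q,$$

where we used $P\le80q$. For small $c_1$, this is at most $1/32$ for every $q\ge1$. ∎

### 5.3 Matching bounds

**Theorem 5.4.** *Fix an integer $p\ge2$. Let $n,m\ge1$, $0<\sigma\le1$ and $\varepsilon\le\sigma(2n)^{-C_p}$. On the class of families in $\mathcal F_\sigma$ with $f_i\in\mathcal C^\infty$ and $\|D^kf_i\|\le1$ for $1\le k\le p$,*

$$c_p\,mn\log(\sigma/\varepsilon)\ \le\ Q_\infty\ \le\ Q_0\ \le\ C(m+n)\,n\log(1/\varepsilon).$$

*In particular, for $\sigma=1$ and $m\ge n$, all three complexities are of order $mn\log(1/\varepsilon)$, with constants depending only on $p$.*

*Proof.* **Lower bound.** Take a deterministic algorithm that makes at most $c_1mq$ local queries to $(F_i)$. We simulate it with top queries, drawing the partition ourselves.

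Non-hits need no information about $H$. At a hit farther than $\delta/2$ from all earlier top queries, we make a top query, giving up if $q$ have already been made. Every hit is then within $\delta/2$ of a top query. We answer it as if $H$ were the maximum of $w$ and the terms returned so far. At the end, we decode the strings from the output point.

On the event of Lemma 5.1(ii), all these answers are correct. The top queries are more than $\delta/2$ apart, so if the event of Lemma 5.3 also occurs, the simulation does not give up. By Lemmas 5.2(iii) and 5.1(i), the algorithm reaches accuracy $\eta$ with probability at most

$$\tfrac1{40}+\tfrac3{32}+\tfrac19<\tfrac14 .$$

Now put $f_i(x)=\sigma F_i(2\sqrt n\,x)/\big(C_p(n/\eta)^p\big)$, with $C_p$ large. By Lemma 5.2, the derivatives of orders $1$ to $p$ are bounded by $\sigma$ and the minimizers lie in $B(0,1)$. So this family belongs to the stated class. The accuracy $\eta$ becomes at least $\sigma(2^Ln)^{-C_p'}$ for a constant $C_p'$.

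Choose $L=\lfloor\log_2(\sigma/\varepsilon)/(2C_p')\rfloor$. If $\sigma/\varepsilon\ge(2n)^{80C_p'}$, then $L\ge40$ and $\sigma(2^Ln)^{-C_p'}\ge\varepsilon$. Since $q\ge nL/80$, the lower bound follows.

**Upper bound.** Run the centre-of-gravity method on $B(0,1)$. At the centre $x_k$, make one sweep and choose $i\in A(x_k)$. Compute the forward-difference gradient $\tilde g$ of $f_i$ with step $\varepsilon/(4\sqrt n)$. This costs $m+n$ values in all, and $\|\tilde g-\nabla f_i(x_k)\|\le\varepsilon/8$.

If $\tilde g=0$, then $f(x_k)\le f^*+\varepsilon/4$. Otherwise, discard the points with $\tilde g^\top(x-x_k)>0$. They all satisfy $f(x)\ge f(x_k)-\varepsilon/4$, and by Grünbaum's inequality [10] the volume shrinks by a factor of at most $1-1/e$.

The set $x^*+\frac\varepsilon4(B(0,1)-x^*)$ has relative volume $(\varepsilon/4)^n$, and $f\le f^*+\varepsilon/2$ on it. After $O(n\log(1/\varepsilon))$ steps, one of its points has been discarded. So the best centre has value at most $f^*+\varepsilon$. ∎

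## 6 Conclusion

Requiring convexity only of the maximum, as in [11], has a measurable cost. In high dimension, the coefficient of $m$ in the number of simulations is the quantity $N$ of (2), up to logarithms. In fixed dimension and at high accuracy, it is of order $n\log(1/\varepsilon)$. The lower bounds allow exact gradients and Hessians of the subfunctions. Thus more accurate approximations of the $\mathcal U$-gradient and $\mathcal U$-Hessian cannot overcome them, because the expense lies in finding the active subfunctions.

These are worst-case bounds in which the hard family depends on $\varepsilon$. They do not exclude fast local convergence on a fixed problem. The algorithm of Section 4 is meant to establish the complexity, and we have not tested it numerically.

Three questions remain open. We have not determined the coefficient of $m$ in the dimensions between those covered by Theorems 3.4 and 5.4. We have not optimized the additive term in the bound on $Q_0$ in Theorem 4.5. Finally, Sections 3 and 4 bound the Hessians only from below, and it would be useful to know the optimal number of function values in high dimension when they are also bounded from above.
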